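# Rate-Optimal Last-Iterate Guarantees at Every Episode in Structured Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained learner should be near-optimal and near-feasible in the policy it currently executes. For online constrained MDPs (CMDPs) with function approximation, the best known last-iterate guarantee needs $\widetilde O(\epsilon^{-6})$ episodes, assumes Slater's condition, and carries an actor-approximation error. We obtain the optimal exponent $\epsilon^{-2}$ and remove both restrictions. In a $d$-dimensional linear CMDP with horizon $H$ and any number of constraints, our model-free, polynomial-time algorithm plays one Markov policy per episode. Its reward gap and constraint violation are $\widetilde O(dH^2/\sqrt k)$ in every episode $k$ simultaneously. The algorithm keeps the uncertainty of the played policy near a level that only moves downwards, up to logarithmic factors. This turns a cumulative exploration bound into a per-episode bound. The same analysis gives a $k^{-1/2}$ rate under general function approximation.

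## 1 Introduction

In a CMDP, an agent maximises its expected reward while keeping several expected utilities above given thresholds (Altman, 1999). A guarantee for an average of training policies says little about any one of them. Applications therefore call for last-iterate guarantees, and large state spaces require those guarantees to depend on a representation rather than on the number of states.

The leading approach regularises the primal-dual dynamics (Ding et al., 2023; Müller et al., 2024). Tran et al. (2026) extended it to online exploration with function approximation. For a linear CMDP with $I$ constraints, Slater margin $\xi$ and actor dimension $d_{\rm a}$, their best bound is

$$
\widetilde O\!\left(\frac{d(d^2+d_{\rm a})I^4H^{16}}{\xi^6\epsilon^6}\right)
$$

episodes when the actor is exact. An actor error $\epsilon_{\rm act}$ adds a floor of order $\epsilon_{\rm act}^{1/3}$. The sixth power arises because a KL potential must reach order $\epsilon^2$, while critic errors are divided by a regularisation weight of order $\epsilon$. The critic must therefore be $\epsilon^3$-accurate.

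Square-root bounds on *strong regret* are available for linear CMDPs with one constraint (Kitamura et al., 2025; Peng et al., 2026; Zhou, 2026). They show that most episodes are good, but they do not control a given episode. Indeed, standard optimistic algorithms fail to achieve a uniform $k^{-1/2}$ last-iterate rate even in bandits (Liu et al., 2024).

Our main idea is to constrain the uncertainty of the played policy from both sides. In episode $k$ we play a policy whose uncertainty is of order $w_k$, where the level $w_k$ is essentially non-increasing. The upper bound lets us certify that the policy's error is $O(Hw_k)$. The lower bound forces exploration. Since cumulative uncertainty grows only like $\sqrt k$, monotonicity gives $kw_k\lesssim\sqrt k$.

**Contributions.** We show that *every policy played by a model-free learner can be near-optimal and near-feasible at the optimal rate in $k$*.

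*First*, a master theorem bounds the error of the current policy by the average of past confidence widths. It needs only feasibility of the CMDP, and the algorithm takes no target accuracy or episode budget.

*Second*, for linear CMDPs we obtain episode complexity $\widetilde O(d^2H^4/\epsilon^2)$ in polynomial time, with logarithmic dependence on $I$ and no approximation floor. Two further ideas enter. A stationary point of a nonconvex empirical dual yields one Markov policy that meets all constraints approximately. A random sketch of the confidence width reduces the covering dimension from $d^2$ to $\widetilde O(d)$.

*Third*, we obtain the exponent $\epsilon^{-2}$ for general function classes under the value-closeness condition of Tran et al. (2026). This last result is statistical only.

To our knowledge, these are the first $k^{-1/2}$ guarantees that hold in every episode of a structured CMDP. Appendix A and Table A compare earlier results and credit the techniques we borrow.

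## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $[y]_+=\max\{y,0\}$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate. The letter $C$ denotes universal constants that may change between lines. The notation $\widetilde O$ hides powers of logarithms, including $\log|\mathcal A|$ and $\log(I+1)$. The confidence parameter $\delta\in(0,1)$ is fixed throughout.

**Episodic CMDPs.** The CMDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, initial state $s_1$, kernels $P_h$, mean rewards $r_h$ and mean utilities $u_{i,h}$ for $i\in[I]$. Observed rewards and utilities lie in $[0,1]$. Let $\Pi$ be the set of stochastic Markov policies, and let $V_f^\pi=\mathbb E_\pi\sum_hf_h(s_h,a_h)$.

Given $c\in[0,H]^I$, we assume that some policy satisfies $V_{u_i}^\pi\ge c_i$ for all $i$. Let $\pi^\star$ maximise $V_r^\pi$ among these policies, and define

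$$
\operatorname{Gap}(\pi)=\max\Big\{[V_r^{\pi^\star}-V_r^\pi]_+,\ \max_{i\in[I]}[c_i-V_{u_i}^\pi]_+\Big\}.\tag{1}
$$

We normalise the signals as $g_0=r/H$ and $g_i=u_i/H$, and put

$$
x(\pi)=(V_{g_0}^\pi,\dots,V_{g_I}^\pi),\qquad \theta(v)=(v,c_1/H,\dots,c_I/H),\qquad v^\star=V_{g_0}^{\pi^\star}.
$$

For $y\ge0$, the inequality $x(\pi)\ge\theta(v^\star)-y$ means $\operatorname{Gap}(\pi)\le Hy$.

**Uncertainty of a policy.** With $L=\log(e|\mathcal A|)$, set

$$
\rho_k=\frac1{\lceil\sqrt k\rceil},\qquad \zeta_k=\frac{\rho_k}{32},\qquad \tau_k=\frac{\zeta_k}{5H^2L}.\tag{2}
$$

Before episode $k$, the learner builds widths $\sigma_{k,h}:\mathcal S\times\mathcal A\to[0,2]$. Given a deterministic non-decreasing sequence $\beta_k\ge1$, define

$$
b_{k,h}=\min\{1,\rho_k+\beta_k\sigma_{k,h}\},\qquad
W_k(\pi)=1-\mathbb E_\pi\prod_{h=1}^H\big(1-b_{k,h}(s_h,a_h)\big).\tag{3}
$$

Thus $W_k(\pi)\in[\rho_k,1]$ is the probability that a trajectory is stopped when each step stops it with probability $b_{k,h}$. The stopping is only an accounting device, and real episodes are played in full.

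To estimate $W_k$, we add a *survival* component $j=I+1$, with signal $g_{I+1}=0$ and terminal value $1$. Let $\mathcal J=\{0,\dots,I+1\}$, $J=I+2$, and $\mathbb B=\{\alpha\in\mathbb R^{\mathcal J}:\|\alpha\|_1\le1\}$. We extend $x$ and $W_k$ linearly to finite mixtures of policies. Mixtures occur only in the proofs.

## 3 Master Algorithm and Analysis

We first describe the algorithm in terms of a planner, and then build the planner from an abstract actor-critic oracle. Sections 4 and 5 construct the oracle.

**Master algorithm.** A call $\operatorname{Plan}_k(\theta,\ell,m)$ looks for a policy with values roughly at least $\theta$ and uncertainty roughly in $[\ell,m]$. It returns a policy or fails, and it uses no new samples.

> **Algorithm 1: Level-set exploration**
>
> Set $w_0=1$ and $\beta_0=\beta_1$. For $k=1,2,\dots$:
>
> 1. Build the widths and the oracle from episodes $1,\dots,k-1$. Set $\bar w_k=w_{k-1}\beta_k/\beta_{k-1}$.
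> 2. For every $v\in\{0,\rho_k,2\rho_k,\dots,1\}$, make the following calls.
>    - *Descend:* $\operatorname{Plan}_k(\theta(v),\ell,2\ell)$ for every $\ell\in\{\bar w_k/2,\bar w_k/4,\dots\}$ with $\ell\ge\rho_k/2$.
>    - *Hold:* $\operatorname{Plan}_k(\theta(v)-6\ell,\ell,9\ell)$ with $\ell=\bar w_k$.
> 3. Select a successful call with the largest $v$. Let $\pi^k$ be its policy and $w_k$ its value of $\ell$. If all calls fail, use the uniform policy and set $w_k=\bar w_k$.
> 4. Play $\pi^k$ for one episode, visiting $(s_h^k,a_h^k)_{h\in[H]}$.

By construction, $w_k/\beta_k$ is non-increasing and $\bar w_k\ge w_k\ge\rho_k/2$.

**Actor-critic oracle.** In episode $k$, the oracle maps each weight vector $\alpha\in\mathbb B$ to a policy $\pi^\alpha\in\Pi$ and critics $Q_h^\alpha=(Q_{j,h}^\alpha)_{j\in\mathcal J}$. Set

$$
V_{j,h}^\alpha(s)=\mathbb E_{a\sim\pi_h^\alpha(\cdot|s)}Q_{j,h}^\alpha(s,a),\qquad
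V_{j,H+1}^\alpha=\mathbf 1\{j=I+1\},\qquad
\widehat x(\alpha)=V_1^\alpha(s_1).
$$

**Assumption 1 (Actor-critic oracle).** The map $\widehat x$ is continuous. With probability at least $1-\delta/2$, the following hold pointwise for all $k,h,j,\alpha$:

- **(i) Monotonicity:** $\sigma_{k,h}\le2\sigma_{t,h}$ for every $t\le k$.
- **(ii) Consistency:** $\big|Q_{j,h}^\alpha-(1-b_{k,h})(g_{j,h}+P_hV_{j,h+1}^\alpha)\big|\le b_{k,h}/8$.
- **(iii) Greediness:** $\langle\alpha,Q_h^\alpha(s,a)-V_h^\alpha(s)\rangle\le\zeta_k/H$.

We call the event on which these conditions hold the *oracle event*.

**Planner.** Let $\Lambda$ be the probability simplex on $\{0,\dots,I,+,-\}$. For $\lambda\in\Lambda$, put

$$
\alpha(\lambda)=(\lambda_0,\dots,\lambda_I,\lambda_+-\lambda_-)\in\mathbb B.
$$

Evaluate $\widehat x$ at $\alpha(\lambda)$, let $\widehat W=1-\widehat x_{I+1}$, and define the residuals

$$
R_j=\widehat x_j-\theta_j+\tfrac98m\quad(0\le j\le I),\qquad
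R_+=\tfrac98m-\widehat W,\qquad
R_-=\widehat W-\tfrac78\ell.\tag{4}
$$

The call $\operatorname{Plan}_k(\theta,\ell,m)$ finds any $\lambda\in\Lambda$ satisfying

$$
\langle\lambda,R(\lambda)\rangle-\min_iR_i(\lambda)\le\zeta_k.\tag{5}
$$

It returns $\pi^{\alpha(\lambda)}$ if $\min_iR_i(\lambda)\ge-2\zeta_k$, and fails otherwise.

A solution of (5) always exists. By Brouwer's theorem, $\lambda\mapsto\operatorname{proj}_\Lambda(\lambda-R(\lambda))$ has a fixed point, and the left side of (5) vanishes there. By continuity, enumerating a dense subset of $\Lambda$ finds a solution. Section 4 gives an efficient search.

**Proposition 1 (Planner certificate).** *On the oracle event, every call with $\rho_k/2\le\ell\le m$ has two properties.*

*(a) A returned policy $\pi$ satisfies $x(\pi)\ge\theta-2m$ and $\ell/2\le W_k(\pi)\le2m$.*

*(b) The call succeeds if some mixture $\pi'$ satisfies $x(\pi')\ge\theta$ and $\ell\le W_k(\pi')\le m$.*

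The planner therefore replaces a mixture that it does not know by a single Markov policy.

**Last-iterate convergence of Algorithm 1.** Two comparators guarantee a successful call with $v\approx v^\star$. If $W_k(\pi^\star)\le\bar w_k$, then $\pi^\star$ witnesses a descend call. Otherwise, diluting $\pi^\star$ with the policy from the most recent descent witnesses a hold call.

**Theorem 1 (Bound for the master algorithm).** *Under Assumption 1, with probability at least $1-\delta$, for all $k\ge1$,*

$$
\operatorname{Gap}(\pi^k)\le26Hw_k\le\frac{52H\beta_k}{k}\left(\sum_{t=1}^k\sum_{h=1}^H\sigma_{t,h}(s_h^t,a_h^t)+4H\sqrt{k\log\frac{4k^2}\delta}\right).\tag{6}
$$

The multipliers lie in a simplex, so no Slater margin is needed to bound them. Statistical error is never divided by a temperature, which explains the improved exponent. The learner also observes the certificate $26Hw_k$ before playing.

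## 4 Last-Iterate Convergence for Linear CMDPs

We use the linear model of Jin et al. (2020), normalised as in Tran et al. (2026).

**Assumption 2 (Linear CMDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that

$$
P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h=\langle\phi,\upsilon_{0,h}\rangle,\qquad u_{i,h}=\langle\phi,\upsilon_{i,h}\rangle.
$$

The parameters satisfy $\|\upsilon_{j,h}\|_2\le\sqrt d$ and $\|(|\mu_h^{(n)}|(\mathcal S))_{n\in[d]}\|_2\le\sqrt d$.

**Sketched widths.** For sufficiently large universal constants $C_0$ and then $C_1$, set

$$
\iota_k=\log\frac{8kHdJ|\mathcal A|}{\delta},\qquad n_k=\lceil C_0\iota_k\rceil,\qquad\beta_k=C_1\sqrt d\,\iota_k.
$$

Write $\phi_h^t=\phi(s_h^t,a_h^t)$ and $\Sigma_{k,h}=I_d+\sum_{t<k}\phi_h^t(\phi_h^t)^\top$. Let $\Sigma_{k,h}^{-1/2}$ denote the inverse Cholesky factor. Before episode $k$, draw a fresh matrix $\Psi_k\in\mathbb R^{n_k\times d}$ with independent $\mathcal N(0,1/n_k)$ entries. Define

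$$
\sigma^\circ_{k,h}=\|\phi\|_{\Sigma_{k,h}^{-1}},\qquad
\sigma_{k,h}=\operatorname{clip}_{[\frac34\sigma^\circ_{k,h},\,\frac54\sigma^\circ_{k,h}]}\big(\|\Psi_k\Sigma_{k,h}^{-1/2}\phi\|_2\big).\tag{7}
$$

This width is always comparable to the usual elliptical width. Outside a set of states that every policy rarely reaches, it is described by only $n_kd$ numbers.

**Linear actor-critic oracle.** Let $y_h^t\in[0,1/H]^{\mathcal J}$ be the observed normalised signals, with last coordinate zero. Fix $k$, write $\tau=\tau_k$, and let $\varphi_h=(1-b_{k,h})\phi$. For $z\in\mathbb R^{\mathcal J}$ and $G:\mathcal S\to\mathbb R$, define

$$
\widehat\omega_h(z,G)=\Sigma_{k,h}^{-1}\sum_{t<k}\phi_h^t\big(\langle z,y_h^t\rangle+G(s_{h+1}^t)\big),\qquad
\widehat T_h(z,G)=\langle\varphi_h,\widehat\omega_h(z,G)\rangle.\tag{8}
$$

Starting from $F_{H+1}^\alpha=\alpha_{I+1}$, compute for $h=H,\dots,1$

$$
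\begin{aligned}
Z_h^\alpha&=\widehat T_h(\alpha,F_{h+1}^\alpha),&
F_h^\alpha(s)&=\tau\log\Big(\frac1{|\mathcal A|}\sum_ae^{Z_h^\alpha(s,a)/\tau}\Big),\\
\pi_h^\alpha(a|s)&\propto e^{Z_h^\alpha(s,a)/\tau},&
Q_{j,h}^\alpha&=\widehat T_h(e_j,V_{j,h+1}^\alpha),
\end{aligned}\tag{9}
$$

where $e_j$ is the $j$th coordinate vector. The policy is exactly log-linear in $\varphi_h$ and is stored using $\widetilde O(Hd^2)$ numbers. No actor fitting is needed.

To solve (5), start anywhere in $\Lambda$ and repeat the Frank–Wolfe step

$$
\lambda\leftarrow(1-\eta)\lambda+\eta e_{i^*},\qquad i^*\in\arg\min_iR_i(\lambda),\qquad\eta=\frac{\tau_k\zeta_k}{32H},\tag{10}
$$

until (5) holds. The call fails if this takes more than $2560H\iota_k/(\tau_k\zeta_k^2)$ steps.

**Lemma 1 (Linear oracle certificates).** *Under Assumption 2, this construction satisfies Assumption 1. On the same event of probability at least $1-\delta/2$, no call of Algorithm 1 exceeds the step limit.*

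**Theorem 2 (Linear-CMDP guarantee).** *Under Assumption 2, with probability at least $1-\delta$, Algorithm 1 with the linear oracle satisfies*

$$
\operatorname{Gap}(\pi^k)\le\frac{C\,dH^2\iota_k^{3/2}}{\sqrt k}\qquad\text{for all }k\ge1.\tag{11}
$$

*In particular, for every $\epsilon\in(0,1)$, all policies played after*

$$
K=\widetilde O\big(d^2H^4/\epsilon^2\big)
$$

*episodes are $\epsilon$-optimal and $\epsilon$-feasible. Episode $k$ uses $\operatorname{poly}(k,d,H,I,|\mathcal A|,\log(1/\delta))$ arithmetic operations, elementary function evaluations and random draws.*

The exponent of $\epsilon$ is optimal. Take $H=1$, a vacuous constraint, and two actions with Bernoulli rewards of means $\frac12\pm2\epsilon$ in unknown order. An $\epsilon$-optimal policy reveals the order. Each episode contributes KL divergence $O(\epsilon^2)$ between the two instances, so $\Omega(\epsilon^{-2})$ episodes are necessary.

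**Corollary 1 (Strong regret and exact feasibility).** *Under Assumption 2, each of the following holds with probability at least $1-\delta$.*

*(a) For all $K$, $\sum_{k\le K}\operatorname{Gap}(\pi^k)=\widetilde O(dH^2\sqrt K)$.*

*(b) Suppose some policy satisfies every constraint with margin $\xi>0$. Fix $\epsilon\in(0,1)$ and run the algorithm with thresholds $c+\xi\epsilon/(2H)$. Then every policy played after $\widetilde O(d^2H^6/(\xi^2\epsilon^2))$ episodes is exactly feasible and $\epsilon$-optimal for the original CMDP.*

## 5 General Function Approximation

The master algorithm is unchanged in this section. The oracle construction and its proofs are in Appendix D.

**Function classes and complexity.** Let $\mathcal X=\mathcal S\times\mathcal A$. Put $B_{j,h}=(H+1-h)/H$ for $j\le I$, and $B_{I+1,h}=1$. The learner knows classes $\mathcal F_{j,h}$ of functions $\mathcal X\to[0,B_{j,h}]$, with $\mathcal F_{I+1,H}=\{1\}$.

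**Assumption 3 (Value closeness).** For $j\in\mathcal J$, $h<H$ and every $V:\mathcal S\to[0,B_{j,h+1}]$, we have $g_{j,h}+P_hV\in\mathcal F_{j,h}$. Also, $g_{j,H}\in\mathcal F_{j,H}$ for $j\le I$.

This is the assumption of Tran et al. (2026) after rescaling. Their entropy class, divided by $(H-h)\log|\mathcal A|$, serves as our survival class.

Let $d_{\rm E}(\nu)$, $\mathfrak h_{\mathcal F}(\nu)$ and $\mathfrak h_{\mathcal X}(\nu)$ be the eluder dimension, critic entropy and domain entropy at scale $\nu$, as defined in Appendix D.1. Set

$$
\mathfrak C(\nu)=J\,\mathfrak h_{\mathcal F}(\nu)\big(J+d_{\rm E}(\nu)\mathfrak h_{\mathcal X}(\nu)\big).
$$

Here and in Appendix D, $\iota_k=\log(8kHJ|\mathcal A|/\delta)$.

**General actor-critic oracle.** Least squares over a general class can be discontinuous in its targets. We fit critics at the vertices of a fine triangulation of $\mathbb B$ and interpolate, which restores the continuity the planner needs.

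**Theorem 3 (General last-iterate guarantee).** *Under Assumption 3, with probability at least $1-\delta$, Algorithm 1 with the general oracle satisfies, for all $k\ge1$ and all $\gamma,\nu\in(0,1]$,*

$$
\operatorname{Gap}(\pi^k)\le CH^2\iota_k^{5/2}\left[\gamma+\sqrt{J\,d_{\rm E}(\gamma)\Big(\frac{\mathfrak C(\nu)}k+\nu^2\Big)}\right].\tag{12}
$$

Take $\gamma=\epsilon/H^2$ and $\nu=\gamma/\sqrt{Jd_{\rm E}(\gamma)}$. The gap is then $\widetilde O(\epsilon)$ once $k\ge JH^4d_{\rm E}(\gamma)\mathfrak C(\nu)/\epsilon^2$.

For comparison, Tran et al. (2026) deduce $\mathfrak h_{\mathcal F}(\nu)=\widetilde O(d_{\rm E}(\nu/6))$ from Hanneke (2024). With this substitution, our episode count is

$$
\widetilde O\!\left(\frac{J^2d_{\rm E}^2(J+d_{\rm E}\mathfrak h_{\mathcal X})H^4}{\epsilon^2}\right).
$$

Their exact-actor count is $\widetilde O\big(d_{\rm E}(d_{\rm E}^2\mathfrak h_{\mathcal X}+d_{\rm a})I^4H^{16}/(\xi^6\epsilon^6)\big)$.

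## 6 Conclusion

Holding the played policy at a monotone level of uncertainty gives the optimal last-iterate exponent in structured CMDPs, without strict feasibility or an approximation floor.

The result has limits. Our algorithm reuses all past data and runs an inner multiplier search, so it does not settle the best rate of single-loop regularised primal-dual updates. We do not claim optimal dependence on $d$ or $H$, and the saving from sketching disappears when $\log|\mathcal A|$ is of order $d$. An efficient planner for general function classes remains open.

## A Related Works

**Table A.** Last-iterate episode complexity with online exploration. Only the dependence on $\epsilon$ is shown. Earlier rates are those tabulated by Tran et al. (2026), with zero actor error.

| Method | Episodes | Model free | Structured CMDPs | Needs Slater |
|---|---|---|---|---|
| Müller et al. (2024) | $\epsilon^{-14}$ | no | no | yes |
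| Kitamura et al. (2024) | $\epsilon^{-7}$ | no | no | yes |
| Zuo et al. (2026) | $\epsilon^{-6}$ | no | no | yes |
| Tran et al. (2026), off-policy | $\epsilon^{-6}$ | yes | yes | yes |
| **This work** | $\epsilon^{-2}$ | yes | yes | no |
| Lower bound | $\epsilon^{-2}$ | | | |

**Last-iterate convergence without online exploration.** Lu et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ gradient evaluations for dual descent, and $\widetilde O(\epsilon^{-3.5})$ for a primal-dual method. These are optimisation rates under Slater's condition and accurate policy evaluation. They do not count exploration episodes.

**Guarantee criteria for online CMDPs.** Sample complexity of order $\epsilon^{-2}$ is known for a policy or mixture returned after learning (Miryoosefi and Jin, 2022; Liu et al., 2026). Those results do not control the policy of each episode.

Theorem 2 has the *uniform last-iterate* form introduced by Liu et al. (2024), who attained it for bandits and unconstrained tabular MDPs. As usual in CMDPs, our guarantee concerns the expected values of a stochastic policy.

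For strong regret with one constraint, Kitamura et al. (2025) obtain $\widetilde O(d^{5/2}H^4\sqrt K/\xi)$ with zero violation, given a safe policy. Zhou (2026) obtains $\widetilde O(d^{5/2}H^2\sqrt K)$ without Slater's condition, under a weaker normalisation of $\mu_h$ than Assumption 2. Under Assumption 2, Corollary 1(a) is smaller than the latter by $d^{3/2}$ and allows many constraints.

**Techniques taken from earlier work.**

- Shrinking features according to their uncertainty, so that values need no clipping, follows Cassel and Rosenberg (2024). Moulin et al. (2025) use a related uncertainty-dependent absorption.
- Searching over the multiplier of a softmax policy appears, for one constraint, in Ghosh et al. (2024), Kitamura et al. (2025) and Zhou (2026). Smoothness of the exact entropy-regularised dual is known (see Lu et al., 2026). The nonconvex Frank–Wolfe argument is that of Lacoste-Julien (2016).
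- Diluting an exploratory policy with a trusted one is familiar from conservative exploration (Li et al., 2023) and inverse-gap weighting (Foster and Rakhlin, 2020). Observable error bounds are the policy certificates of Dann et al. (2019).
- Random sketches of leverage scores and covariance factors appear in Spielman and Srivastava (2011) and Li et al. (2024). We use a sketch to shrink a covering number. Zhou (2026) also uses a dominating measure for linear transitions.
- Appendix D uses ratio-type widths as in Agarwal et al. (2022). Lemmas 5 and 6 adapt the counting and sampling arguments of Russo and Van Roy (2013), Wang et al. (2020) and Tran et al. (2026).

## B Proofs for Section 3

We first compare the critics with the values of the stopped process. This gives the planner certificate, from which the master theorem follows by induction.

### B.1 Value comparison and the planner certificate

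Fix $k$, omit its index, and work on the oracle event. Along a trajectory, let $\chi_0=1$ and $\chi_h=\prod_{i\le h}(1-b_i(s_i,a_i))$. Define

$$
\widetilde x_j(\pi)=\mathbb E_\pi\Big[\sum_h\chi_hg_{j,h}(s_h,a_h)+\chi_H\mathbf 1\{j=I+1\}\Big].
$$

The identity $\sum_h\chi_{h-1}b_h=1-\chi_H$ and the bounds $0\le g_{j,h}\le1/H$ give

$$
W(\pi)=\mathbb E_\pi\sum_h\chi_{h-1}b_h=1-\widetilde x_{I+1}(\pi),\qquad
x_j(\pi)-W(\pi)\le\widetilde x_j(\pi)\le x_j(\pi)\quad(j\le I).\tag{13}
$$

**Lemma 2 (Value comparison).** *For every $\alpha\in\mathbb B$, every $j\in\mathcal J$ and every mixture $\pi'$,*

$$
|\widehat x_j(\alpha)-\widetilde x_j(\pi^\alpha)|\le\tfrac18W(\pi^\alpha),\qquad
\langle\alpha,\widehat x(\alpha)\rangle\ge\langle\alpha,\widetilde x(\pi')\rangle-\tfrac18W(\pi')-\zeta.
$$

*Proof.* Let $\mathcal E_{j,h}=Q_{j,h}^\alpha-(1-b_h)(g_{j,h}+P_hV_{j,h+1}^\alpha)$. For any $\pi\in\Pi$,

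$$
\mathbb E_\pi[\chi_{h-1}Q_{j,h}^\alpha]=\mathbb E_\pi\big[\chi_{h-1}\mathcal E_{j,h}+\chi_hg_{j,h}+\chi_hV_{j,h+1}^\alpha(s_{h+1})\big].
$$

Telescoping over $h$ gives

$$
\widehat x_j(\alpha)-\widetilde x_j(\pi)
=\mathbb E_\pi\sum_h\chi_{h-1}\big(V_{j,h}^\alpha(s_h)-Q_{j,h}^\alpha(s_h,a_h)\big)
+\mathbb E_\pi\sum_h\chi_{h-1}\mathcal E_{j,h}.
$$

By consistency and (13), the second term has magnitude at most $W(\pi)/8$. The first term vanishes for $\pi=\pi^\alpha$, which proves the first claim.

For general $\pi$, multiply by $\alpha_j$ and sum over $j$. Greediness bounds the first term below by $-\zeta$. Since $\|\alpha\|_1\le1$, the second is at least $-W(\pi)/8$. Averaging extends the inequality to mixtures. ∎

*Proof of Proposition 1.* (a) We have $2\zeta\le\ell/8\le m/8$, so acceptance implies

$$
\tfrac34\ell\le\widehat W\le\tfrac54m,\qquad\widehat x_j\ge\theta_j-\tfrac54m\quad(j\le I).
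$$

Lemma 2 and (13) give $\frac78W(\pi)\le\widehat W\le\frac98W(\pi)$. Hence $\frac23\ell\le W(\pi)\le\frac{10}7m$. They also give $x_j(\pi)\ge\widehat x_j-W(\pi)/8\ge\theta_j-2m$.

(b) Write $W'=W(\pi')$. Apply the second inequality of Lemma 2 at $\alpha(\lambda)$, and distribute the term $W'/8$ using $\sum_i\lambda_i=1$. By (13), every $\lambda\in\Lambda$ satisfies

$$
\langle\lambda,R(\lambda)\rangle\ge
\sum_{j=0}^I\lambda_j\big(x_j(\pi')-\theta_j+\tfrac98(m-W')\big)
+\tfrac98\lambda_+(m-W')+\tfrac78\lambda_-(W'-\ell)-\zeta\ \ge-\zeta.
$$

Any solution of (5) therefore has $\min_iR_i\ge-2\zeta$. ∎

### B.2 Proof of Theorem 1

Work on the oracle event.

*Uncertainty is almost monotone.* Let $t\le k$, $\kappa=2\beta_k/\beta_t$, and $b_h'=\min\{1,\kappa b_{t,h}\}$. Then $b_h'\ge b_{t,h}$, and Assumption 1(i) gives $b_h'\ge b_{k,h}$. Along every trajectory,

$$
1-\prod_h(1-b_{k,h})\le\sum_hb_h'\prod_{i<h}(1-b_i')\le\kappa\sum_hb_{t,h}\prod_{i<h}(1-b_{t,i}).
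$$

Taking expectations yields

$$
W_k(\pi)\le2(\beta_k/\beta_t)W_t(\pi)\qquad\text{for all }\pi.\tag{14}
$$

*A call with large $v$ succeeds.* We prove by induction that in every episode some call succeeds and the selected threshold satisfies $v_k\ge v^\star-\rho_k$. Assume this holds before episode $k$. We claim that some policy $\pi^\circ$ satisfies

$$
x(\pi^\circ)\ge\theta(v^\star)-6\bar w_k,\qquad W_k(\pi^\circ)\le8\bar w_k.\tag{15}
$$

If no descend call has been selected, then $\bar w_k=\beta_k/\beta_1\ge1$, and $\pi^\circ=\pi^\star$ works.

Otherwise, let $t<k$ be the last episode that selected a descend call. Then $\bar w_k=w_t\beta_k/\beta_t\ge w_t$. Proposition 1(a) and $\rho_t\le2w_t$ give

$$
x(\pi^t)\ge\theta(v_t)-4w_t\ge\theta(v^\star)-6w_t,\qquad W_t(\pi^t)\le4w_t.
$$

By (14), $\pi^\circ=\pi^t$ satisfies (15).

Let $v$ be the largest grid point not exceeding $v^\star$. There are two cases.

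1. Suppose $W_k(\pi^\star)\le\bar w_k$. Some $\ell=2^{-n}\bar w_k$ with $n\ge1$ satisfies $\ell<W_k(\pi^\star)\le2\ell$. Since $W_k\ge\rho_k$, we have $\ell\ge\rho_k/2$. Proposition 1(b), applied to $\pi^\star$, shows that the descend call at $(v,\ell)$ succeeds.

2. Suppose $W_k(\pi^\star)>\bar w_k$. Let $\pi'$ put weight $\bar w_k/W_k(\pi^\star)$ on $\pi^\star$ and the rest on $\pi^\circ$. By (15), $x(\pi')\ge\theta(v)-6\bar w_k$ and $\bar w_k\le W_k(\pi')\le9\bar w_k$. The hold call at $v$ therefore succeeds.

In both cases $v_k\ge v\ge v^\star-\rho_k$, which completes the induction.

*The level bounds the gap.* For either type of selected call, Proposition 1(a) gives

$$
x(\pi^k)\ge\theta(v_k)-24w_k\ge\theta(v^\star)-26w_k,\qquad W_k(\pi^k)\ge w_k/2.
$$

The first bound proves $\operatorname{Gap}(\pi^k)\le26Hw_k$.

*The level decays.* Since $w_t/\beta_t$ is non-increasing and $\beta_t\ge1$,

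$$
\frac{kw_k}{\beta_k}\le\sum_{t\le k}\frac{w_t}{\beta_t}
\le2\sum_{t\le k}\frac{W_t(\pi^t)}{\beta_t}
\le2\sum_{t\le k}\Big(H\rho_t+\mathbb E_{\pi^t}\sum_h\sigma_{t,h}\Big).
$$

Both $\pi^t$ and $\sigma_{t,h}$ are chosen before trajectory $t$, and $\sum_h\sigma_{t,h}\in[0,2H]$. By Azuma–Hoeffding, the sum of expected widths exceeds the sum of realised widths by at most $H\sqrt{2k\log(4k^2/\delta)}$, except with probability $\delta/(4k^2)$. These probabilities sum to less than $\delta/2$. Together with $\sum_{t\le k}\rho_t\le2\sqrt k$, this proves (6). ∎

## C Proofs for Section 4

The fitted backup $\widehat T_h$ need not be positive or nonexpansive. We first prove that it is accurate on a small family of functions. We then show that this family contains the soft value and its first two derivatives, after scaling.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). For predictable features and conditionally centred, conditionally $2$-sub-Gaussian noise $\varepsilon_t$, with probability at least $1-\delta'$,

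$$
\Big\|\sum_{t<k}\phi_h^t\varepsilon_t\Big\|_{\Sigma_{k,h}^{-1}}^2\le4d\log(1+k)+8\log(1/\delta').\tag{16}
$$

Deterministically,

$$
\sum_{t\le k}\|\phi_h^t\|_{\Sigma_{t,h}^{-1}}^2\le2d\log(1+k).\tag{17}
$$

### C.1 Uniform confidence

Fix $k$ and let $\Omega=3k/\tau_k$. For $h\le H$, call $G$ *admissible at stage $h$* if $\|G\|_\infty\le2$ and

$$
G(s)=\mathbb E_p[q_1]+\operatorname{Var}_p(q_2)+\omega_3\operatorname{KL}(p\,\|\,\mathrm{unif}),\qquad
q_i(a)=\langle\varphi_h(s,a),\omega_i\rangle,\quad p=\operatorname{softmax}(q_0),\tag{18}
$$

for some $\|\omega_0\|_2,\|\omega_1\|_2,\|\omega_2\|_2\le\Omega$ and $\omega_3\in[-1,1]$. At stage $H+1$, the admissible functions are the constants in $[-2,2]$.

**Lemma 3 (Confidence with sketched widths).** *With probability at least $1-\delta/2$, for all $k,h$, all $z\in\mathbb B$, and all $G$ admissible at stage $h+1$,*

$$
\big|\widehat T_h(z,G)-(1-b_{k,h})(\langle z,g_h\rangle+P_hG)\big|\le b_{k,h}/8.\tag{19}
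$$

*Proof.* Fix $k$ and put $\delta_k=\delta/(16k^2)$.

*The clip is rarely active.* Let $\mathcal S_h^{\rm bad}$ contain the states at which the clip in (7) changes the value for some action. Condition on everything preceding the draw of $\Psi_k$. This fixes the covariances and the stored states. By the chi-squared tail bound, each fixed state lies in $\mathcal S_h^{\rm bad}$ with probability at most $p_k=2|\mathcal A|e^{-n_k/C}$.

The measure $\bar\mu_h=\sum_{n=1}^d|\mu_h^{(n)}|$ has mass at most $d$ and dominates every $P_h(\cdot|s,a)$. Consider three events:

1. No stored state $s_h^t$, with $t<k$ and $h\le H$, lies in $\mathcal S_h^{\rm bad}$.
2. $\bar\mu_h(\mathcal S_{h+1}^{\rm bad})\le\rho_k/32$ for every $h<H$.
3. $\|\Psi_k\|_F^2\le d/\delta_k$.

By union bounds and Markov's inequality, they fail with probabilities at most $kHp_k$, $32Hdp_k/\rho_k$ and $\delta_k$. For large $C_0$, each of these is at most $\delta_k$.

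*A deterministic class.* In (18), replace $\varphi_h$ by

$$
\varphi^U=[1-\rho_k-\beta_k\|U\phi\|_2]_+\,\phi,\qquad U\in\mathbb R^{n_k\times d},\quad\|U\|_F^2\le d/\delta_k,
$$

and clip the resulting function to $[-2,2]$. Let $\mathcal G_k$ consist of all such functions and the constants in $[-2,2]$.

This class has $O(d\iota_k)$ parameters. Each $q_i$ is bounded by $\Omega$, and changing the parameters moves it by at most $\|\omega_i-\omega_i'\|_2+\beta_k\Omega\|U-U'\|_F$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and

$$
\operatorname{KL}(p\,\|\,\mathrm{unif})=\mathbb E_p[q_0]-\log\Big(\frac1{|\mathcal A|}\sum_ae^{q_0(a)}\Big).
$$

The functions are therefore $C\beta_k\Omega^3$-Lipschitz in their parameters. Since $\log\Omega=O(\iota_k)$, the class has a sup-norm $1/k$-net of log-size at most $Cd\iota_k(\iota_k+\log\beta_k)$.

*Regression on this class.* For $\widetilde G\in\mathcal G_k$ and $z\in\mathbb B$, Assumption 2 gives $\langle z,g_h\rangle+P_h\widetilde G=\langle\phi,\omega\rangle$ with $\|\omega\|_2\le3\sqrt d$. Moreover,

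$$
\Sigma_{k,h}\big(\widehat\omega_h(z,\widetilde G)-\omega\big)
=\sum_{t<k}\phi_h^t\Big[\langle z,y_h^t-g_h(s_h^t,a_h^t)\rangle+\widetilde G(s_{h+1}^t)-P_h\widetilde G(s_h^t,a_h^t)\Big]-\omega.
$$

Apply (16) to each signal, each net function and each stage, with total failure probability $\delta_k$. Passing from a net function to $\widetilde G$ changes the sum by a vector of norm at most $2$. Hence, uniformly in $h$, $z$ and $\widetilde G$,

$$
\|\widehat\omega_h(z,\widetilde G)-\omega\|_{\Sigma_{k,h}}
\le C\sqrt{d\iota_k(\iota_k+\log\beta_k)}\le\tfrac3{32}\beta_k.
$$

The last step holds for large $C_1$, because $\log\beta_k\le\log C_1+2\iota_k$.

*Transfer to admissible functions.* Let $G$ be admissible at stage $h+1$. If $h=H$, take $\widetilde G=G$. Otherwise, take $\widetilde G\in\mathcal G_k$ with the same $\omega_i$ and with $U=\Psi_k\Sigma_{k,h+1}^{-1/2}$, which event 3 permits.

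The two functions agree outside $\mathcal S_{h+1}^{\rm bad}$. Event 1 gives $\widehat\omega_h(z,G)=\widehat\omega_h(z,\widetilde G)$, and event 2 gives $|P_hG-P_h\widetilde G|\le\rho_k/8$. Therefore, at every state-action pair,

$$
\big|\langle\phi,\widehat\omega_h(z,G)\rangle-\langle z,g_h\rangle-P_hG\big|
\le\tfrac3{32}\beta_k\sigma^\circ_{k,h}+\tfrac18\rho_k
\le\tfrac18(\beta_k\sigma_{k,h}+\rho_k).
$$

If $b_{k,h}<1$, the right side equals $b_{k,h}/8$, and multiplying by $1-b_{k,h}$ gives (19). If $b_{k,h}=1$, the left side of (19) is zero. Finally, $\sum_k4\delta_k\le\delta/2$. ∎

### C.2 Stability of the soft recursion

Work on the event of Lemma 3, and omit the indices $k$ and $\alpha$. The functions in (9) are smooth in $\alpha\in\mathbb R^{\mathcal J}$. Write $\partial_z$ for the derivative in direction $z$. Because $\widehat T_h$ is jointly linear, backward induction gives

$$
\partial_zZ_h=\langle z,Q_h\rangle=\widehat T_h(z,\langle z,V_{h+1}\rangle),\qquad
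\partial_zF_h=\langle z,V_h\rangle.\tag{20}
$$

**Lemma 4 (Stability).** *For $\alpha,z\in\mathbb B$, each of the functions*

$$
F_h,\qquad D_h=\langle z,V_h\rangle,\qquad
N_h=\frac{\tau}{4H}\partial_z^2F_h,\qquad
E_h=\frac{\langle\alpha,V_h\rangle-F_h}{\tau HL}
$$

*is admissible at stage $h$ and has sup norm at most $\bar B_h=1+(H+1-h)/H$.*

*Proof.* Suppose $G$ is admissible at stage $h+1$, $z'\in\mathbb B$, and $\|G\|_\infty+\|z'\|_1/H\le B$ with $B\ge1$. Then (19) and (8) give

$$
|\widehat T_h(z',G)|\le(1-b_h)B+b_h/8\le B,\qquad
\|\widehat\omega_h(z',G)\|_2\le3k.\tag{21}
$$

At stage $H+1$, the four functions are the constants $\alpha_{I+1},z_{I+1},0,0$. Suppose the claim holds at stage $h+1$. Write $\operatorname{KL}_h=\operatorname{KL}(\pi_h\|\mathrm{unif})$. Equations (9) and (20), with one more differentiation, give

$$
\begin{aligned}
F_h&=\mathbb E_{\pi_h}[Z_h]-\tau\operatorname{KL}_h,\\
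D_h&=\mathbb E_{\pi_h}[\widehat T_h(z,D_{h+1})],\\
N_h&=\mathbb E_{\pi_h}[\widehat T_h(0,N_{h+1})]+\operatorname{Var}_{\pi_h}\!\Big(\frac{\widehat T_h(z,D_{h+1})}{2\sqrt H}\Big),\\
E_h&=\mathbb E_{\pi_h}[\widehat T_h(0,E_{h+1})]+\frac{\operatorname{KL}_h}{HL}.
\end{aligned}
$$

By the coefficient bound in (21), all four have the form (18) with $q_0=Z_h/\tau$.

It remains to bound their norms. The value $F_h(s)$ lies between the extremes of $Z_h(s,\cdot)$, so (21) bounds $F_h$ and $D_h$ by $\bar B_h$. In the last two lines, the expectation is bounded in magnitude by $\bar B_{h+1}$. The variance is at most $\bar B_h^2/(4H)\le1/H$, and the KL term is at most $1/H$. Both functions are thus bounded by $\bar B_h\le2$. ∎

### C.3 Oracle certificates and the final rate

*Proof of Lemma 1.* Continuity follows from smoothness. The widths are at most $5/4$. Since $\sigma^\circ_{k,h}$ is non-increasing in $k$, (7) gives $\sigma_{k,h}\le\frac53\sigma_{t,h}$ for $t\le k$.

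*Consistency.* Lemma 4 with $z=e_j$ shows that $V_{j,h+1}$ is admissible. Apply (19).

*Greediness.* By linearity, $\langle\alpha,Q_h\rangle-Z_h=\tau HL\,\widehat T_h(0,E_{h+1})$. By (21), this has magnitude at most $2\tau HL$. Also, $\mathbb E_{\pi_h}Z_h\ge F_h\ge\max_aZ_h-\tau\log|\mathcal A|$. Therefore

$$
\langle\alpha,Q_h(s,a)-V_h(s)\rangle\le4\tau HL+\tau L\le\zeta/H.
$$

*Multiplier search.* Define offsets $o_j=\frac98m-\theta_j$, $o_+=\frac98m-1$ and $o_-=1-\frac78\ell$, and let

$$
\Phi(\lambda)=F_1^{\alpha(\lambda)}(s_1)+\langle\lambda,o\rangle.
$$

By (20), $\nabla\Phi=R$. Lemma 4 gives $|\partial_z^2F_1|\le8H\|z\|_1^2/\tau$ on $\mathbb B$. Along a Frank–Wolfe direction, $\|z\|_1\le2$, so the second derivative of $\Phi$ is at most $32H/\tau$. Whenever (5) fails, step (10) therefore decreases $\Phi$ by more than

$$
\eta\zeta-\frac{16H\eta^2}\tau=\frac{\tau\zeta^2}{64H}.
$$

In Algorithm 1, $\bar w_k\le\beta_k/\beta_1\le\iota_k$ and $\|o\|_\infty\le1+17\bar w_k$. Since $|F_1|\le2$, the range of $\Phi$ has length at most $40\iota_k$. The search thus stops within the step limit. ∎

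*Proof of Theorem 2.* By (7), (17) and Cauchy–Schwarz,

$$
\sum_{t\le k}\sum_h\sigma_{t,h}(s_h^t,a_h^t)\le\tfrac54H\sqrt{2dk\log(1+k)}.
$$

Substituting this and $\beta_k=C_1\sqrt d\,\iota_k$ into (6) proves (11).

Episode $k$ makes $\widetilde O(\sqrt k)$ calls, each with $\widetilde O(H^3k^{3/2})$ steps. A step evaluates (9) only at $s_1$ and the stored states. This involves $O(HJ)$ ridge regressions and sums over actions, so the total cost is polynomial. ∎

*Proof of Corollary 1.* Summing (11) proves (a).

For (b), mix the occupancy measure of $\pi^\star$ with that of the Slater policy, giving the latter weight $\epsilon/(2H)$. The result is the occupancy measure of a Markov policy. That policy meets the tightened thresholds and loses at most $\epsilon/2$ in reward. Now apply Theorem 2 to the tightened CMDP at accuracy $\xi\epsilon/(2H)$, which is at most $\epsilon/2$ because $\xi\le H$. ∎

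## D Proofs for Section 5

We bound the widths through the eluder dimension and compress them into a small deterministic family. We then verify Assumption 1 by uniform least-squares confidence.

### D.1 Complexity measures and eluder-width bounds

For a class $\mathcal F$, let $\mathcal F-\mathcal F$ be its set of differences. A point $X$ is *$\nu$-dependent* on $X_1,\dots,X_n$ if every $\Delta\in\mathcal F-\mathcal F$ with $\sum_i\Delta(X_i)^2\le\nu^2$ has $|\Delta(X)|\le\nu$. We use three quantities.

- $d_{\rm E}(\nu)$ is the greatest length of a sequence in which, for some common $\nu'\ge\nu$, no point is $\nu'$-dependent on its predecessors.
- $\mathfrak h_{\mathcal F}(\nu)$ is the log-size of a smallest sup-norm $\nu$-net contained in $\mathcal F$.
- $\mathfrak h_{\mathcal X}(\nu)$ is the log-size of a smallest $\nu$-net of $\mathcal X$ in the pseudometric $\sup_{f\in\mathcal F}|f(X)-f(X')|$.

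Each is maximised over the classes $\mathcal F_{j,h}$ and raised to $1$ if smaller. All three are non-increasing in $\nu$.

**Lemma 5 (Width sum).** *For a component class $\mathcal F$, points $X_1,\dots,X_n$ and $\gamma\in(0,1]$, let*

$$
\kappa_t(\gamma)=\sup_{\Delta\in\mathcal F-\mathcal F}\frac{\Delta(X_t)^2\,\mathbf 1\{|\Delta(X_t)|>\gamma\}}{1+\sum_{i<t}\Delta(X_i)^2}.
$$

*Then $\sum_{t\le n}\kappa_t(\gamma)\le Cd_{\rm E}(\gamma)\log(e/\gamma)\log(en)$.*

*Proof.* For each nonzero term, choose $\Delta_t$ attaining at least half the supremum. Group the indices by $y<|\Delta_t(X_t)|\le2y$, where $y=2^i\gamma<1$. There are $O(\log(e/\gamma))$ groups.

Within a group, process the points in order. Append each to the first subsequence on which it is not $y$-dependent, opening a new subsequence if necessary. Every subsequence has length at most $d_{\rm E}(\gamma)$.

If $X_t$ joins subsequence $p$, it is $y$-dependent on $p-1$ disjoint earlier subsequences. Hence $\sum_{i<t}\Delta_t(X_i)^2\ge(p-1)y^2$, and

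$$
\kappa_t(\gamma)\le\frac{8y^2}{1+(p-1)y^2}\le\frac8p.
$$

Sum over subsequences and groups. ∎

### D.2 Stable widths and the oracle

Let $\Xi_k=\inf_{0<\nu\le1}\{\mathfrak C(\nu)+k\nu^2\}$. For $t\le k$ we have $1\le\Xi_t\le\Xi_k\le(k/t)\Xi_t$.

Fix a deterministic $\nu_k\in[k^{-1/2},1]$ with $\mathfrak C(\nu_k)+k\nu_k^2\le3\Xi_k$. To obtain one, take a scale within a factor two of the infimum and raise it to $k^{-1/2}$ if necessary. For a large universal constant $C_2\ge3\cdot10^4$, set

$$
A_k=C_2\iota_k^3\Xi_k,\qquad\beta_k=16\sqrt{A_k}.
$$

For each $(k,j,h)$, fix smallest $\nu_k$-nets of $\mathcal F_{j,h}$ and of $\mathcal X$. At stage $h$, write

$$
X_t=(s_h^t,a_h^t),\qquad\|\Delta\|_{\mathcal D}^2=\sum_{t<k}\Delta(X_t)^2,\qquad
M(\Delta)=\sqrt{A_k+\|\Delta\|_{\mathcal D}^2}.
$$

For a weighted list of points, define $M^\sharp$ in the same way, using the weighted sum of squares.

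**Lemma 6 (Compression).** *For every $(k,j,h)$ and every dataset, there is a list of at most $Cd_{\rm E}(\nu_k)\mathfrak h_{\mathcal F}(\nu_k)\iota_k^2$ points of the domain net, with weights in $[k]$, such that*

$$
\tfrac34M(\Delta)\le M^\sharp(\Delta)\le\tfrac54M(\Delta)\qquad\text{for all }\Delta\in\mathcal F_{j,h}-\mathcal F_{j,h}.
$$

*The constant $C$ does not depend on $C_2$.*

*Proof.* Write $\nu=\nu_k$ and $\mathfrak h=\mathfrak h_{\mathcal F}(\nu)$. The sensitivities $\operatorname{sens}_t=\sup_\Delta\Delta(X_t)^2/M(\Delta)^2$ are at most $\nu^2/A_k+\kappa_t(\nu)$. By Lemma 5, they sum to at most $Cd_{\rm E}(\nu)\iota_k^2$.

Round $\min\{1,C'\mathfrak h\operatorname{sens}_t+1/k\}$ up to a power of two, and call it $p_t$. Independently retain $X_t$ with probability $p_t$ and weight $1/p_t\in[k]$. Let $M'$ be the analogue of $M$ for this sample.

For fixed $\Delta$, the difference $M'(\Delta)^2-M(\Delta)^2$ is a sum of independent centred terms. Each has magnitude at most $M(\Delta)^2/(C'\mathfrak h)$, and their total variance is at most $M(\Delta)^4/(C'\mathfrak h)$. For large $C'$, Bernstein's inequality and a union bound give $|M'-M|\le M/10$ on all differences of net functions, except with probability $1/4$.

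By Markov's inequality, the sample size exceeds $4\sum_tp_t$ with probability at most $1/4$. The total weight exceeds $4k$ with probability at most $1/4$. Some outcome avoids all three failures. Round its points to the domain net.

Given $\Delta$, choose a difference $\widetilde\Delta$ of net functions within sup distance $2\nu$. The triangle inequality gives

$$
|M(\Delta)-M(\widetilde\Delta)|\le2\nu\sqrt k,\qquad
|M^\sharp(\Delta)-M'(\widetilde\Delta)|\le8\nu\sqrt k.
$$

Since $\nu\sqrt k\le M(\Delta)/100$, we obtain $|M^\sharp(\Delta)-M(\Delta)|\le(0.02+0.08+0.102)M(\Delta)$. ∎

**Widths.** The learner finds such a list for each $(j,h)$ by search, and sets

$$
\sigma_{k,h}(X)=\max_{j\in\mathcal J}\ \sup_{\Delta\in\mathcal F_{j,h}-\mathcal F_{j,h}}\frac{|\Delta(X)|}{M_j^\sharp(\Delta)}\le1.
$$

Let $\sigma^\circ_{k,h}$ be the same expression with $M$ in place of $M_j^\sharp$. Then

$$
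\tfrac45\sigma^\circ_{k,h}\le\sigma_{k,h}\le\tfrac43\sigma^\circ_{k,h}.\tag{22}
$$

**Critics and actor.** Proceed backwards in $h$. Suppose each $V_{j,h+1}^\alpha$ takes values in $[0,B_{j,h+1}]$ and is continuous in $\alpha$ in sup norm. Triangulate $\mathbb B$ so finely that these functions vary by at most $\rho_k/8$ within each simplex.

At each vertex $\alpha$, let $\widehat f_{j,h}^\alpha$ minimise

$$
\sum_{t<k}\big(f(X_t)-y_{j,h}^t-V_{j,h+1}^\alpha(s_{h+1}^t)\big)^2
$$

over the fixed net of $\mathcal F_{j,h}$. Extend $\widehat f_{j,h}^\alpha$ to all $\alpha$ by linear interpolation, and set

$$
Q_{j,h}^\alpha=(1-b_{k,h})\widehat f_{j,h}^\alpha,\qquad
\pi_h^\alpha(a|s)\propto\exp\big(\langle\alpha,Q_h^\alpha(s,a)\rangle/\tau_k\big).\tag{23}
$$

The resulting $V_{j,h}^\alpha$ is continuous in $\alpha$ and takes values in $[0,B_{j,h}]$, so the recursion continues.

### D.3 Uniform confidence

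**Lemma 7 (Regression at the vertices).** *With probability at least $1-\delta/2$, for all $k,j,h$ and all vertices $\alpha$,*

$$
\|\widehat f_{j,h}^\alpha-g_{j,h}-P_hV_{j,h+1}^\alpha\|_{\mathcal D}^2\le A_k.
$$

*Proof.* For $h<H$, the function $V_{j,h+1}^\alpha$ is determined through (23) by $J$ compressed lists, $J(J+1)$ net functions, $J+1$ interpolation weights, and $\alpha$.

Let these ingredients range freely, with the weights in a simplex and $\alpha\in\mathbb B$. This defines a deterministic class $\mathcal V$ of functions with values in $[0,B_{j,h+1}]$. Its members are $3/\tau_k$-Lipschitz in the weights and in $\alpha$, in $\ell_1$ norm. By Lemma 6, $\mathcal V$ contains a $\nu_k$-net of log-size at most

$$
CJd_{\rm E}\mathfrak h_{\mathcal F}\iota_k^2(\mathfrak h_{\mathcal X}+\iota_k)+J(J+1)\mathfrak h_{\mathcal F}+CJ\iota_k
\le C\iota_k^3\mathfrak C(\nu_k),
$$

where all complexities are evaluated at $\nu_k$. For $h=H$, take $\mathcal V$ to be the single terminal value.

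Write $f_V=g_{j,h}+P_hV$, which belongs to $\mathcal F_{j,h}$ by Assumption 3. For a net element $\widetilde V$, the noise

$$
\varepsilon_t=y_{j,h}^t+\widetilde V(s_{h+1}^t)-f_{\widetilde V}(X_t)
$$

is conditionally centred and has conditional range of length at most $1$. By Hoeffding's lemma, $\exp\sum_t\big(2\varepsilon_t\Delta(X_t)-\frac12\Delta(X_t)^2\big)$ is a supermartingale for each fixed $\Delta$.

Take a union bound over $j$, $h$, $\widetilde V$ and all differences $\Delta$ of net critics. Except with probability $\delta/(4k^2)$,

$$
2\sum_{t<k}\varepsilon_t\Delta(X_t)\le\tfrac12\|\Delta\|_{\mathcal D}^2+C\iota_k^3\mathfrak C(\nu_k).
$$

For the realised $V=V_{j,h+1}^\alpha$, choose net elements $\widetilde V$ and $\widetilde f$ within $\nu_k$ of $V$ and $f_V$. The regression target differs from $\widetilde f(X_t)+\varepsilon_t$ by at most $3\nu_k$. With $\Delta=\widehat f_{j,h}^\alpha-\widetilde f$, least-squares optimality gives

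$$
\|\Delta\|_{\mathcal D}^2\le2\sum_{t<k}\varepsilon_t\Delta(X_t)+6\nu_k\sqrt k\,\|\Delta\|_{\mathcal D}.
$$

Combining the last two displays with $\|\widetilde f-f_V\|_{\mathcal D}\le\nu_k\sqrt k$ yields

$$
\|\widehat f_{j,h}^\alpha-f_V\|_{\mathcal D}^2\le C\big(\iota_k^3\mathfrak C(\nu_k)+k\nu_k^2\big).
$$

This constant does not depend on $C_2$, so the right side is at most $A_k$ for large $C_2$. The failure probabilities sum to less than $\delta/2$. ∎

### D.4 Proof of Theorem 3

*Oracle conditions.* Continuity holds by construction. Since $A_k$ and the datasets grow with $k$, the width $\sigma^\circ_{k,h}$ is non-increasing. Equation (22) then gives monotonicity. The softmax in (23) loses at most $\tau_k\log|\mathcal A|\le\zeta_k/H$ against the best action, which gives greediness.

At a vertex, the fit and its Bellman target both belong to $\mathcal F_{j,h}$. By Lemma 7 and (22), they differ pointwise by at most

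$$
\sqrt{2A_k}\,\sigma^\circ_{k,h}\le2\sqrt{A_k}\,\sigma_{k,h}=\beta_k\sigma_{k,h}/8.
$$

Interpolation adds at most $\rho_k/8$. Multiplying by $1-b_{k,h}$ proves consistency, as at the end of Lemma 3. Assumption 1 therefore holds.

*Cumulative width.* First suppose $\gamma\ge k^{-1/2}$. At a fixed stage, splitting the supremum according to whether $|\Delta(X_t)|\le\gamma$ gives

$$
\sigma^\circ_{t,h}(X_t)\le\frac\gamma{\sqrt{A_t}}+\Big(\sum_{j\in\mathcal J}\kappa_{j,t}(\gamma)\Big)^{1/2},
$$

where $\kappa_{j,t}$ is the quantity of Lemma 5 for $\mathcal F_{j,h}$. We also have $A_k/A_t\le\iota_k^3k/t$. Lemma 5, (22) and Cauchy–Schwarz now give

$$
\frac{\beta_k}k\sum_{t\le k}\sigma_{t,h}(X_t)
\le C\iota_k^{3/2}\gamma+C\iota_k^{5/2}\sqrt{\frac{Jd_{\rm E}(\gamma)\,\Xi_k}k}.
$$

Sum over stages and substitute into (6). The martingale term in (6) is absorbed by the second term above. Since $\Xi_k/k\le\mathfrak C(\nu)/k+\nu^2$ for every $\nu\in(0,1]$, this proves (12).

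If $\gamma<k^{-1/2}$, apply the result at scale $k^{-1/2}$. The eluder dimension at that scale is no larger, and the square root in (12) is at least $k^{-1/2}$. The bound therefore holds after doubling $C$. ∎
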